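# Warp Tolerance of Predictive Deep Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Predictive Deep Sets encode a dataset by kernel gradient descent in which a learned residual network warps the gradient pointwise. The design assumes that a small warp leaves the method close to true descent. We ask how small the warp must be, and find that the answer depends on the smoothness of the kernel and on the input dimension. For uniform inputs in dimension $d\ge3$, a Matérn kernel of Sobolev order $s$ has the sharp threshold $2\sqrt s/(s+1)$ on the Lipschitz constant of the warp. Below it, the method converges for every target and stays uniformly close to plain descent. Above it, the loss can grow polynomially in the number of steps. For the exponentiated quadratic kernel with a free lengthscale, the threshold is zero in every dimension $d\ge2$, but positive in dimension one.

## 1 INTRODUCTION

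Some meta-learning models represent a labeled dataset by a function fitted to it during the forward pass. Predictive Deep Sets (PDS) (Hämäläinen et al., 2026) obtain this function by gradient descent in a reproducing kernel Hilbert space (RKHS), and pass every gradient through a learned residual correction. Their ablations find the corrections important. Their theory covers only uncorrected descent, and they argue informally that the residual form keeps the two procedures close.

We ask when this argument is valid: *how large a correction can a given kernel tolerate?* A correction with Lipschitz constant below one never reverses the gradient at any input, so it might seem harmless. It can, however, move error from frequencies that the kernel fits quickly to frequencies that it fits slowly, where the error accumulates. Our contributions are:

- We determine the tolerance of every Matérn kernel in dimension $d\ge3$, and the exact worst-case convergence exponent up to and somewhat beyond the threshold.
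- We bound the distance between corrected and plain descent, and identify Hölder classes on which early stopping remains minimax optimal.
- We prove that the exponentiated quadratic (EQ) kernel, which is the base kernel of PDS, has positive tolerance if and only if $d=1$.

## 2 BACKGROUND

Section 2.1 recalls the corrected descent, and Section 2.2 fixes the kernels and input designs.

### 2.1 Kernel Descent with Residual Corrections

Let the labels $y$ take values in $\mathbb R^{d_y}$, and let $\delta^{(m)}$ be the RKHS gradient of the squared loss at $h^{(m)}$. We study the PDS update with its gradient correction $\omega_1$, omitting its second correction $\omega_2$:
$$h^{(m+1)}=h^{(m)}-\eta\big(\delta^{(m)}+\omega_1(\delta^{(m)})\big).$$

Let $T$ be $\eta$ times the integral operator of the kernel under the input distribution. On $n$ data points, $T=\eta K(X,X)/n$. In line with the step-size condition of PDS, we assume $\|T\|\le1$. With $r_m=h^{(m)}-y$ and $\omega(v)=\eta\,\omega_1(v/\eta)$, the update becomes
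$$r_{m+1}=r_m-g_m-w_m,\qquad g_m=Tr_m,\qquad w_m=\omega\circ g_m. \tag{1}$$
The maps $\omega$ and $\omega_1$ have the same Lipschitz constant. The loss is $\|r_m\|^2$, in $L^2$ of the input distribution. Plain descent gives $\bar r_m=(I-T)^mr_0$.

### 2.2 Stationary Kernels and Uniform Designs

We take inputs uniform on the torus $(\mathbb R/P\mathbb Z)^d$ with $P\ge1$. Varying $P$ is equivalent to varying the lengthscale. Fix $\eta\in(0,1)$. The eigenfunctions of $T$ are $e^{i\langle\xi,x\rangle}$ for $\xi\in\Lambda=(2\pi/P)\mathbb Z^d$, with eigenvalues $\lambda_\xi=\eta\hat k(\xi)$, where
$$\hat k(\xi)=(1+|\xi|^2)^{-s}\quad\text{(Matérn)}\qquad\text{or}\qquad \hat k(\xi)=e^{-|\xi|^2}\quad\text{(EQ)}.$$
Here $s>d/2$ and $s\ge1$. We assign $s=\infty$ to the EQ kernel.

The finite version of this design is the regular grid with $n=N^d$ points. Its eigenvalues are $\lambda_\xi=\eta\sum_{j\in N\Lambda}\hat k(\xi+j)$ for $\xi\in\Lambda\cap(-\pi N/P,\pi N/P]^d$. We use grids fine enough that $N\ge P$ and $\|T\|\le1$. For Matérn kernels the terms with $j\ne0$ sum to $O((N/P)^{-2s})$, so $\lambda_\xi\asymp\hat k(\xi)$.

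We write $\|f\|_{H^1}^2=\|f\|^2+\|\nabla f\|^2$, using difference quotients on the grid.

## 3 WARP TOLERANCE

If corrected descent stays close to true descent, then at the least its loss should remain bounded. Section 3.1 formalizes this requirement and states our answer. Sections 3.2–3.4 give the three results from which the answer follows.

### 3.1 Warps and Their Threshold

**Definition 1** (Warps)**.** *An $\epsilon$-warp is an $\epsilon$-Lipschitz map $\omega:\mathbb R^{d_y}\to\mathbb R^{d_y}$ with $\omega(0)=0$.*

**Definition 2** (Tolerance)**.** *The tolerance $\epsilon^\star$ of a kernel is the supremum of those $\epsilon\in[0,1)$ for which some constant $C$ satisfies $\|r_M\|\le C\|r_0\|$ on the torus, for all $M$, $P$, $d_y$, $r_0$ and all $\epsilon$-warps.*

Define
$$\gamma(\epsilon)=\frac{1-\sqrt{1-\epsilon^2}}{1+\sqrt{1-\epsilon^2}},\qquad \epsilon_s=\frac{2\sqrt s}{s+1},\qquad \epsilon_\infty=0 .$$
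The function $\gamma$ is increasing, and $\gamma(\epsilon_s)=1/s$.

**Theorem 3** (Warp tolerance)**.** *There are absolute constants $C_0<\infty$ and $\epsilon_0>0$ such that, for all Matérn kernels and the EQ kernel:*

1. *if $d\ge3$, then $\epsilon^\star=\epsilon_s$;*
2. *if $d=2$, then $\epsilon_s\le\epsilon^\star\le C_0\epsilon_s$;*
3. *if $d=1$, then $\epsilon^\star\ge\max(\epsilon_s,\epsilon_0)$.*

The threshold balances two effects. Accumulation over $M$ steps can multiply the loss by $M^{\gamma(\epsilon)}$. But error survives $M$ steps only at frequencies above about $M^{1/2s}$. A warp contracts the $H^1$ norm, so moving error there costs a factor $M^{-1/s}$.

### 3.2 Anchoring Below the Threshold

**Proposition 4** (Anchoring)**.** *Put $\sigma=1/s$ for a Matérn kernel on a torus or grid. Put $\sigma=0$ for the EQ kernel on a torus, or for any kernel on any finite dataset. If $\gamma(\epsilon)<a<1$, then every $\epsilon$-warp satisfies*
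$$\|r_M-\bar r_M\|^2\le C\epsilon^2\sum_\xi\Phi(M\lambda_\xi)\,|\hat r_0(\xi)|^2,\qquad \Phi(u)=\min\{u^{2-\sigma},u^{a-\sigma}\}. \tag{2}$$
*The sum is over an orthonormal eigenbasis of $T$. The constant $C$ depends only on $\epsilon,a,s,d,\eta$, and can be kept fixed as $\epsilon$ decreases.*

Appendix A.1 proves this through a time-weighted energy inequality.

For $\epsilon<\epsilon_s$ we may take $a<1/s$. Then $\Phi\le1$, and $\Phi(u)\to0$ as $u\to\infty$. Hence corrected and plain descent stay within $O(\epsilon)\|r_0\|$ of each other at every depth, and $r_M\to0$ by dominated convergence. This proves $\epsilon^\star\ge\epsilon_s$.

For every $\epsilon<1$, combining (2) with $(1-\lambda)^{2M}\le(M\lambda)^{-1/s}$ also gives
$$\|r_M\|^2\le CM^{a-1/s}\|r_0\|_{H^1}^2\qquad\text{for each }a>\gamma(\epsilon). \tag{3}$$

**Corollary 5** (Early stopping)**.** *Fix a Matérn kernel, $P$, $\epsilon<\epsilon_s$, and $0<\alpha<1-s\gamma(\epsilon)$. On a grid of $n$ points, let the labels be an $\alpha$-Hölder function $f$ plus i.i.d. centered noise of finite variance. With $h^{(0)}=0$ and $M\asymp n^{2s/(2\alpha+d)}$, every $\epsilon$-warp gives*
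$$\mathbb E\|h^{(M)}-f\|^2=O\big(n^{-2\alpha/(2\alpha+d)}\big).$$

This is the minimax rate (Stone, 1982). The proof is in Appendix A.2.

### 3.3 Divergence Above the Threshold

**Proposition 6** (Worst-case warps)**.** *Let $d\ge2$ and $0<\epsilon<1$. Put*
$$\underline\epsilon=\begin{cases}\epsilon& d\ge3,\ \gamma(\epsilon)\le2/s,\\ \sqrt{8/9}\,\epsilon& d\ge3,\ \gamma(\epsilon)>2/s,\\ \epsilon/C_0& d=2.\end{cases}$$
*Fix any $P$ for a Matérn kernel, and take $P=\log M$ for the EQ kernel. For each $a<\gamma(\underline\epsilon)$ there is $c>0$ such that the following hold for all large $M$.*

1. *On the torus, some $\epsilon$-warp and some trigonometric polynomial $r_0\ne0$ give $\|r_M\|^2\ge cM^{a-1/s}\|r_0\|_{H^1}^2$.*
2. *On a grid with $\operatorname{poly}(M)$ points and $d_y=O(\log M)$, some $\epsilon$-warp and some $r_0\neq0$ give $\|r_M\|^2\ge cM^{a-1/s}\|r_0\|^2$.*
3. *For Matérn kernels with labels in $\ell^2$, a single warp and a single $r_0\in H^1$ satisfy the inequality of part 1 for all large $M$.*

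Appendix A.3 gives the proof. We write down a self-similar trajectory, and then show that one Lipschitz map produces its corrections at all inputs and all steps.

Choosing $\underline\epsilon$ just above $\epsilon_s$ yields the upper bounds in Theorem 3. Moreover, when $d\ge3$ and $\gamma(\epsilon)\le2/s$, part 1 and (3) show that the worst-case loss over the unit ball of $H^1$ is
$$M^{\gamma(\epsilon)-1/s+o(1)}.$$

**Remark** (A fixed dataset)**.** *Since $\|T\|\le1$, each step lowers $\langle r_m,Tr_m\rangle$ by at least $(1-\epsilon^2)\|g_m\|^2$. On a fixed dataset with an invertible Gram matrix, the loss therefore tends to zero eventually. Part 2 shows that it can first become arbitrarily large.*

### 3.4 One-Dimensional Inputs

**Proposition 7** (One dimension)**.** *There are absolute constants $\epsilon_0>0$ and $C$ such that, for $d=1$, every $s\in[1,\infty]$ and every $\epsilon_0$-warp, $\|r_M\|\le C\|r_0\|$ on every torus.*

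This completes Theorem 3, and is proved in Appendix A.4. In one dimension, a function with a narrow spectrum is nearly periodic, and its image under a warp inherits this property. That restricts the frequencies to which error can move.

## 4 RELATED WORK

**Functional gradient methods.** Hämäläinen et al. (2026) introduced the update studied here, and MetaFun (Xu et al., 2020) is an earlier model with learned functional updates. Raskutti et al. (2014) analyze early stopping of the linear iteration. Allerbo (2023) applies a sign nonlinearity to the coefficient update, which, unlike a warp, keeps the iterates in the RKHS. Csillag et al. (2026) study approximate functional gradients, with constants for RKHS regression that involve the smallest Gram eigenvalue. Our bounds are independent of that eigenvalue.

**Relative gradient errors.** Recursion (1) is gradient descent with relative error on $\frac12\langle r,Tr\rangle$, and our loss is its squared distance to the minimizer. For this error model, de Klerk et al. (2020) treat strongly convex objectives, Vernimmen and Glineur (2025) bound gradient norms for convex ones, and Vasin and Gasnikov (2026) give limits on acceleration. The model constrains only the size of each error. Our threshold comes from the further requirement that the error be one pointwise function of the gradient. We know of no earlier threshold of this kind.

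**Analytic tools.** Lemma 8 is a discrete, self-adjoint version of the weighted maximal regularity theorem of Auscher and Axelsson (2009), with an explicit constant. Absorbing a perturbation through such a constant follows Cordes (1956). The action of contractions on difference norms is the basis of Dirichlet spaces (Beurling and Deny, 1959). Our construction uses the Fourier embeddings of von Neumann and Schoenberg (1941).

## 5 EXAMPLES

Table 1 evaluates Theorem 3 for common kernels, using $s=\nu+d/2$ for Matérn-$\nu$. Even the rough kernels have a tolerance of order $d^{-1/2}$ in high dimension.

Table 1: Tolerances $\epsilon^\star$, to three decimals.

| Kernel | $d=3$ | $d=8$ | $d=128$ |
|---|---|---|---|
| Matérn-1/2 | 0.943 | 0.771 | 0.245 |
| Matérn-3/2 | 0.866 | 0.722 | 0.243 |
| Matérn-5/2 | 0.800 | 0.680 | 0.242 |
| EQ | 0 | 0 | 0 |

## 6 DISCUSSION

**Summary.** For uniform inputs in dimension at least three, the boundary between safe and unsafe gradient warps lies at Lipschitz constant $2\sqrt s/(s+1)$. The EQ kernel has a safe range only in dimension one.

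**Limitations.** The threshold assumes uniform inputs and omits both $\omega_2$ and the accelerated PDS update. For other designs we have only the case $\sigma=0$ of Proposition 4. We leave open the behavior exactly at the threshold, the exact tolerance for $d\le2$, and the case of a bounded number of channels. The lower bounds are worst-case and asymptotic, so they do not imply that trained 16-step models are unstable.

**Impact.** The results give a kernel-dependent Lipschitz budget for the correction network when the descent is made deep. They also show that stability on one-dimensional benchmarks need not carry over to higher dimensions.

# Supplementary Materials

## A MISSING PROOFS

For an $\epsilon$-warp $\omega$ and any shift $h$, the pointwise Lipschitz bound gives
$$\|\omega\circ f\|\le\epsilon\|f\|,\qquad \|\omega\circ f(\cdot+h)-\omega\circ f\|\le\epsilon\|f(\cdot+h)-f\|,\qquad\|\nabla(\omega\circ f)\|\le\epsilon\|\nabla f\|. \tag{4}$$
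The constants $c$ and $C$ may change from line to line.

### A.1 Proof of Proposition 4

**Lemma 8.** *Let $\gamma(\epsilon')<a<1$. There is $t_0\ge2$ such that the following holds with $t_m=m+t_0$. For every $\lambda\in[0,1]$ and every sequence $z_{m+1}=(1-\lambda)z_m-w_m$ in a Hilbert space with $z_0=0$,*
$$\epsilon'^2\sum_{m<M}t_m^{1-a}|\lambda z_m|^2\le\sum_{m<M}t_m^{1-a}|w_m|^2 .$$

*Proof.* For $0\le p<1$, maximizing over $w$ gives
$$p|(1-\lambda)z-w|^2-|w|^2\le\Big(p-\lambda^2+\frac{(p-\lambda)^2}{1-p}\Big)|z|^2 .$$
This also holds for $p=\lambda=1$, with the fraction read as zero. Put $x=1/t_m$. It suffices to find such numbers $p_m$ with
$$p_m-(1-\epsilon'^2)\lambda^2+\frac{(p_m-\lambda)^2}{1-p_m}\le(1-x)^{1-a}p_{m-1}. \tag{5}$$
Indeed, (5) implies
$$t_m^{1-a}\big(p_m|z_{m+1}|^2+\epsilon'^2|\lambda z_m|^2-|w_m|^2\big)\le t_{m-1}^{1-a}p_{m-1}|z_m|^2,$$
and summing over $m$ proves the lemma.

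Let $b=(1-a)/(1+a)$. The hypothesis says that $\Delta=1-b^2-\epsilon'^2>0$. For small $\lambda$, take $p_m=(1-b)\lambda+a'/t_m$ with $0<a'<a$. Since $(1-a)(1-b)=2ab$, the left side of (5) minus the right side equals
$$-\Delta\lambda^2+2b(a-a')\lambda x-a'(a-a')x^2+O\big((\lambda+x)^3\big).$$
Choose $a'$ so close to $a$ that $b^2(a-a')<\Delta a'$. The quadratic part is then negative definite. So (5) holds whenever $\lambda,x\le\lambda_0$, for some $\lambda_0>0$.

For $\lambda>\lambda_0$, take $p_m=\lambda$. Then (5) holds once $x\le(1-\epsilon'^2)\lambda_0$. A large $t_0$ covers both cases. □

**Bounding the corrections.** Let $\|\cdot\|_\circ$ be the $L^2$ norm if $\sigma=0$, and the $H^1$ norm otherwise. Its square is diagonal in the eigenbasis, with weights comparable to $\lambda_\xi^{-\sigma}$. Fix $\epsilon'>\epsilon$ with $\gamma(\epsilon')<a$, and put
$$[f]^2=\sum_{m<M}t_m^{1-a}\|f_m\|_\circ^2 .$$
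Both $[g]$ and $[w]$ are finite, because $T$ is bounded from $L^2$ to $\|\cdot\|_\circ$.

The difference $z=r-\bar r$ satisfies $z_{m+1}=(I-T)z_m-w_m$ with $z_0=0$. By (4) and Lemma 8,
$$[w]\le\epsilon[T\bar r]+\epsilon[Tz]\le\epsilon[T\bar r]+(\epsilon/\epsilon')[w].$$
Therefore
$$[w]^2\le C\epsilon^2[T\bar r]^2\le C\epsilon^2\sum_\xi\lambda_\xi^{2-\sigma}\min(M,1/\lambda_\xi)^{2-a}|\hat r_0(\xi)|^2. \tag{6}$$

**Bounding the last iterate.** At an eigenvalue $\lambda$, Cauchy–Schwarz gives
$$|\hat z_M|^2\le\Big(\sum_{m<M}(1-\lambda)^{2(M-1-m)}t_m^{a-1}\Big)\sum_{m<M}t_m^{1-a}|\hat w_m|^2 .$$
The first sum pairs a nondecreasing sequence with a decreasing one. By Chebyshev's sum inequality, it is at most
$$a^{-1}M^{a-1}\min(M,1/\lambda)\le a^{-1}M^{a-\sigma}\lambda^{-\sigma}.$$
Thus $\|z_M\|^2\le CM^{a-\sigma}[w]^2$. Combining this with (6) proves (2). □

### A.2 Proof of Corollary 5

Choose $a$ with $\gamma(\epsilon)<a<(1-\alpha)/s$. Applying the Hölder condition to grid shifts of dyadic lengths gives
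$$\sum_{\lambda_\xi\le v}|\hat f(\xi)|^2\le Cv^{\alpha/s}.$$
Grouping the eigenvalues dyadically,
$$\sum_\xi\big(\Phi(M\lambda_\xi)+(1-\lambda_\xi)^{2M}\big)|\hat f(\xi)|^2\le C\sum_{i\ge0}2^{i(a-1/s)}(2^i/M)^{\alpha/s}\le CM^{-\alpha/s}.$$
This bounds the signal part of (2) and the squared bias of plain descent.

Each noise coefficient has variance $O(1/n)$, and $\Phi(u)\le\min(1,u)$. So the noise part of (2) and the variance of plain descent are both at most
$$\frac Cn\sum_\xi\min(1,M\lambda_\xi)\le \frac{CM^{d/2s}}n .$$
The stated $M$ balances the two bounds. □

### A.3 Proof of Proposition 6

We use two classical theorems.

- **Kirszbraun (1934), in its Hilbert space form.** A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.
- **Johnson and Lindenstrauss (1984).** For $n'$ points in a Hilbert space and $0<\delta<1$, some linear map into dimension $O(\delta^{-2}\log n')$ preserves their distances within a factor $1\pm\delta$.

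**Self-similar profiles.** Fix $\epsilon',\sigma\in(0,1)$, and put
$$b=\sqrt{1-\epsilon'^2},\qquad\gamma=\gamma(\epsilon'),\qquad p=\gamma+\sigma,\qquad\beta=2+\sigma-\gamma\in(1,3).$$
On $\ell\in(0,\infty)$, with the measure $d\mu=\ell^{p-1}d\ell$, define
$$R(t)=t^\gamma e^{-b\ell t},\qquad G(t)=\ell R(t),\qquad W(t)=\partial_tR+G=\big(\gamma/t+(1-b)\ell\big)R(t).$$
For a profile $F$, times $t\le t'$ and a function $\psi(\ell)\ge0$, let
$$D_F^2=\int\big[(F(t)-F(t'))^2+2\psi F(t)F(t')\big]d\mu. \tag{7}$$
Write $A(t)=\int G(t)^2d\mu$, which is a constant multiple of $t^{-\beta}$. By the triangle inequality and $\beta>1$,
$$D_G\ge\sqrt{A(t)}-\sqrt{A(t')}\ge\tfrac12(1-t/t')\sqrt{A(t)}. \tag{8}$$

**Lemma 9.** *We have $\int W(t)^2d\mu\le\epsilon'^2A(t)$. If $0\le\psi\le5/4$ and $\ell^\sigma\psi(\ell)$ is nondecreasing, then $D_W\le\sqrt{9/8}\,\epsilon'D_G$. If in addition $\gamma\le2\sigma$, then $D_W\le\epsilon'D_G$.*

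*Proof.* Put
$$Q(t,t')=\epsilon'^2G(t)G(t')-W(t)W(t'),\qquad q(t)=\int Q(t,t)\,d\mu,\qquad B(t)=2b(1-b)A(t).$$
Then
$$Q(t,t)=R(t)^2\big[2b(1-b)\ell^2-2\gamma(1-b)\ell/t-\gamma^2/t^2\big].$$
Let $Z=\Gamma(p)(2b)^{-p}\gamma/(1-\gamma)$. Gamma integrals and the identity $(1-b)/2b=\gamma/(1-\gamma)$ give
$$q(t)=Z\sigma(\sigma+1)t^{-\beta},\qquad B(t)=Zp(p+1)t^{-\beta}.$$
In particular $q\ge0$, which is the first claim.

The same computation at $\sigma=0$ gives $\int Q(t,t)\ell^{\gamma-1}d\ell=0$. As $\ell$ increases, $Q(t,t)$ changes sign exactly once, from negative to positive. Since $\ell^\sigma\psi$ is nondecreasing, it follows that
$$\int\psi\,Q(t,t)\,d\mu\ge0. \tag{9}$$

Now write $t=\tau(1-u)$, $t'=\tau(1+u)$ and $\rho=(1-u^2)^{-1}$. Direct expansion gives
$$Q(t,t')=\rho^{1-\gamma}\big[Q(\tau,\tau)-2b(1-b)u^2G(\tau)^2\big].$$
By (9) and $1-\psi\ge-1/4$,
$$\int(1-\psi)Q(t,t')\,d\mu\le\rho^{1-\gamma}\big[q(\tau)+u^2B(\tau)/4\big].$$
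Put $\zeta=(p+\beta^2)/2$. Since $\beta/2=1-\gamma+p/2$,
$$\tfrac12\big[(1-u)^{-\beta}+(1+u)^{-\beta}\big]=\rho^{\beta/2}\cosh(\beta\operatorname{artanh}u)\ge\rho^{1-\gamma}(1+\zeta u^2). \tag{10}$$
Therefore
$$\begin{aligned}\epsilon'^2D_G^2-D_W^2&=q(t)+q(t')-2\int(1-\psi)Q(t,t')\,d\mu\\&\ge2\rho^{1-\gamma}u^2\big[\zeta q(\tau)-B(\tau)/4\big].\end{aligned} \tag{11}$$

If $\gamma\le2\sigma$, then $B/q=\frac p\sigma\cdot\frac{p+1}{\sigma+1}\le6$ and $2\zeta\ge\frac32\gamma+(2-\gamma/2)^2\ge3$. So (11) is nonnegative.

In general, $2\zeta\ge\gamma+(2-\gamma)^2\ge2$, and (10) gives
$$D_G^2\ge A(t)+A(t')-2\rho^{-\gamma}A(\tau)\ge4u^2\rho^{1-\gamma}A(\tau).$$
Since $B\le\epsilon'^2A$, the right side of (11) is at least $-\epsilon'^2D_G^2/8$. □

**Spatial frequencies.** Let $\vartheta$ be uniform on $S^{d-1}$, and put $\Psi_d(u)=\mathbb E(1-\cos u\vartheta_1)$. For $d\ge2$ we have $\Psi_d(u)\to1$ as $u\to\infty$, and $\Psi_d(u)\asymp\min(1,u^2)$.

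For $d\ge3$, moreover, $\Psi_d\le5/4$ and $\Psi_d(u)/u^2$ is nonincreasing. To see this, first take $\Psi_3(u)=1-\sin u/u$. The upper bound follows from $\sin u\ge-u/4$. Monotonicity is equivalent to the Cusa–Huygens inequality $3\sin u\le u(2+\cos u)$, which holds for all $u\ge0$ because
$$\frac{d}{du}\Big(u-\frac{3\sin u}{2+\cos u}\Big)=\frac{(1-\cos u)^2}{(2+\cos u)^2}.$$
For $d>3$, conditioning on the length of the first three coordinates of $\vartheta$ shows that $\Psi_d$ is a mixture of dilates of $\Psi_3$.

We next round frequencies to the lattice. Fix a smooth, compactly supported $\varphi\ge0$ whose integer translates sum to one. Given a radius $\kappa$, draw $\vartheta$, and then draw $j\in\Lambda$ with probability $\varphi(P(j-\kappa\vartheta)/2\pi)$. Thus $|j-\kappa\vartheta|\le C/P$.

**Lemma 10.** *For $d\ge2$, the ratio of $\mathbb E(1-\cos\langle j,x\rangle)$ to $\Psi_d(\kappa|x|)$ tends to one as $\kappa\to\infty$, uniformly in $P\ge1$ and $0\ne x\in[-P/2,P/2]^d$.*

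*Proof.* By scaling, assume $P=1$. The triangle inequality in $L^2$ shows that the square roots of the two quantities differ by at most $C|x|$. For $|x|\le\delta$, this is a relative error of at most $C\max(\delta,1/\kappa)$.

For $|x|>\delta$, let $\check\varphi$ be the inverse Fourier transform of $\varphi$. Poisson summation gives
$$\mathbb Ee^{i\langle j,x\rangle}=\sum_{z\in\mathbb Z^d}\check\varphi(x+z)\big(1-\Psi_d(\kappa|x+z|)\big).$$
This tends to zero uniformly, since $\check\varphi$ decays rapidly and $|x+z|>\delta$. So both quantities tend to one in this range. Finally, let $\delta\to0$. □

**The trajectory.** Choose $\epsilon'<\underline\epsilon$ and $\sigma\in(1/s,1)$ with $\gamma(\epsilon')-\sigma\ge a-1/s$. Put $\epsilon''=\epsilon'\epsilon/\underline\epsilon$, so that $\epsilon'\le\epsilon''<\epsilon$. The construction has two further parameters, $\ell_1$ and $t_0$. We write $o(1)$ for quantities that can be made arbitrarily small by taking $\ell_1$ small, then $t_0$ large, and then $M$ large.

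Define the radius $\kappa(\ell)$ by $\eta\hat k(\kappa)=\min(\ell,\ell_1)$. For $\ell\le\ell_1$, this means $\kappa^2=(\eta/\ell)^{1/s}-1$ or $\kappa^2=\log(\eta/\ell)$. Hence, for small $\ell_1$, the function $\kappa$ is large and nonincreasing, while $\ell^\sigma\kappa^2$ is nondecreasing.

Give the pairs $(\ell,j)$ the measure $\mu$ in $\ell$, with $j$ drawn as above at radius $\kappa(\ell)$. Let $H$ be the resulting complex $L^2$ space, viewed as a real Hilbert space. A profile $F$ defines the field
$$F(t,x)=F(t)e^{i\langle j,x\rangle}\in H.$$
The distance between $F(t,x)$ and $F(t',x')$ is $D_F$, with $\psi(\ell)=\mathbb E(1-\cos\langle j,x-x'\rangle)$. We represent $x-x'$ in $[-P/2,P/2]^d$.

By Lemma 10, $\psi$ is within a factor $1+o(1)$ of $\Psi_d(\kappa(\ell)|x-x'|)$. For $d\ge3$, the latter satisfies the hypotheses of Lemma 9, because both $\ell^\sigma\kappa^2$ and $\Psi_d(\kappa|x-x'|)/\kappa^2$ are nondecreasing in $\ell$. For $d=2$ we compare with $\Psi_3$, and set
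$$C_0=\sqrt{9/8}\,\sup_{u>0}\max\big(\Psi_2/\Psi_3,\ \Psi_3/\Psi_2\big).$$
Since $G$ and $W$ are positive, changing $\psi$ by a bounded factor changes (7) by at most that factor. In every case we obtain
$$D_W\le(\epsilon''+o(1))D_G. \tag{12}$$

Let $I=[M^{-4},\ell_1]$ and $t_m=t_0+m$. Define
$$r_m(x)=\mathbf 1_IR(t_m,x),\qquad g_m=Tr_m,\qquad w_m=r_m-r_{m+1}-g_m .$$
It remains to show that $w_m(x)$ is an $\epsilon$-Lipschitz function of $g_m(x)$.

**Distances between gradients.** We have $g_m=\mathbf 1_I\theta G(t_m,\cdot)$ with $\theta=\lambda_j/\ell$, and $\theta=1+o(1)$ uniformly on $I$. For Matérn kernels this holds because $|j|=\kappa+O(1)$. For the EQ kernel it holds because $|j|^2-\kappa^2=O(\kappa/P)=O(1/\sqrt{\log M})$.

Next we show that the restriction to $I$ is negligible. For $t_0\le t\le t_M$,
$$\int_{I^c}\kappa^2G(t)^2d\mu\le C_{\ell_1}\big(e^{-b\ell_1t}+t^2M^{-8}\big)=o(1)\,t^{-5}. \tag{13}$$
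Consider two of the times $t_m$, say $t\le t'$.

- If $t'\ge t+1$, then (8) gives $D_G^2\ge ct^{-5}$. The part of (7) over $I^c$ is at most $2\int_{I^c}(G(t)^2+G(t')^2)d\mu$.
- If $t'=t$, put $\chi=\min(1,|x-x'|^2)$. Then $c\chi\le\psi\le C\kappa^2\chi$, so $D_G^2\ge c\chi t^{-3}$. The part over $I^c$ is at most $C\chi\int_{I^c}\kappa^2G(t)^2d\mu$.

In both cases, (13) shows that the part over $I^c$ is $o(1)D_G^2$. Hence
$$|g_m(x)-g_{m'}(x')|\ge(1-o(1))D_G,\qquad|g_m(x)|\ge(1-o(1))\sqrt{A(t_m)}. \tag{14}$$

**Distances between corrections.** Put
$$c_1(t)=(1+1/t)^\gamma-1,\qquad c_2(t)=tc_1(t)/\gamma-1,\qquad\theta'=\frac{1-e^{-b\ell}}{b\ell}.$$
Then $R(t+1)=(1+c_1)(1-b\ell\theta')R(t)$. So on $I$, at $t=t_m$,
$$-w_m=W+\big[(\theta-1)-b(\theta'-1)\big]G-c_1b\theta'G+c_2\big(W-(1-b)G\big).$$
The bracket is independent of $(t,x)$, and is $o(1)$ uniformly on $I$.

Each of the last two terms has the form $c_i(t)F$, where $|F(t,x)|\le C\sqrt{A(t)}$ and the increments of $F$ are at most $CD_G$. Each $c_i$ is a smooth function of $1/t$ that vanishes at $1/t=0$. By (8), the increments of $c_iF$ are therefore at most
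$$\frac C{t_0}\Big(D_G+(1-t/t')\sqrt{A(t)}\Big)=o(1)D_G .$$
With (12) and Lemma 9, this gives
$$|w_m(x)-w_{m'}(x')|\le(\epsilon''+o(1))D_G,\qquad|w_m(x)|\le(\epsilon'+o(1))\sqrt{A(t_m)}. \tag{15}$$

**Conclusion.** By (14) and (15), the assignment $g_m(x)\mapsto w_m(x)$ for $m<M$, together with $0\mapsto0$, is well defined. Its Lipschitz constant is at most $\epsilon''+o(1)<\epsilon$. Only finitely many $j$ occur on $I$, so all the fields take values in a finite-dimensional subspace of $H$. Kirszbraun's theorem gives an $\epsilon$-warp on this subspace, and $r_m$ solves (1) for that warp.

The range $\ell\asymp1/M$ gives $\|r_M\|^2\ge cM^{\gamma-\sigma}$. Since $\kappa^2\ell^\sigma$ is bounded on $(0,\ell_1]$,
$$\|r_0\|_{H^1}^2\le C\int_0^{\ell_1}\kappa^2R(t_0)^2d\mu\le C,$$
independently of $M$. This proves part 1.

For part 3, use $I=(0,\ell_1]$. In the Matérn case no estimate then involves $M$, and we extend the warp on all of the separable space $H$.

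For part 2, take $N=\lceil PM^3\rceil$. The frequencies in use are $O(M^2)$, and their grid eigenvalues differ from their torus eigenvalues by $o(M^{-4})$. So $\theta=1+o(1)$ still holds, and the construction applies on the grid. Now apply a Johnson–Lindenstrauss map of small fixed distortion to $0$ and to the $\operatorname{poly}(M)$ values of $r_m$, $g_m$ and $w_m$. This map commutes with $T$, so it preserves the recursion, and it keeps the Lipschitz constant below $\epsilon$. Kirszbraun's theorem then gives the warp in dimension $O(\log M)$. □

### A.4 Proof of Proposition 7

All constants in this section are absolute.

**A norm that follows the fitted frequency.** For $v\ge1$, define $\kappa(v)>0$ by $\hat k(\kappa(v))=e^{-v}$, and put $S=\kappa/\kappa'$. Then $S(v)=2s(1-e^{-v/s})$, or $S(v)=2v$ for the EQ kernel. In both cases $S\ge5/4$, $0\le S'\le2$ and $S(1)\le2$.

For a frequency $\xi$, define
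$$u(v)=\frac{|\xi|}{\kappa(v)},\qquad V(v)=1+u^2+S^2\sin^2\pi u,$$
$$t_m=m+\frac e\eta,\qquad a_m=t_mV\big(\log(\eta t_m)\big).$$
As a function of $\xi$, $V$ is a nonnegative combination of $1$, $\xi^2$ and $|1-e^{2\pi i\xi/\kappa(v)}|^2$. So (4) gives
$$\sum_\xi a_m|\hat w_m|^2\le\epsilon^2\sum_\xi a_m|\hat g_m|^2<\infty. \tag{16}$$

**Properties of the weights.** Fix $\xi$, and write its eigenvalue as $\lambda=\eta e^{-v_*}$. Call $m$ *early* if $\lambda t_m\le1$, and *late* otherwise. We claim that
$$\frac{a_m}{a_i}\le\big(1+\lambda(m-i)\big)^C\qquad\text{for late }i\le m, \tag{17}$$
$$\sum_m a_m\lambda^2e^{-2\lambda m}\le C, \tag{18}$$
$$\sum_{m\text{ early}}\frac1{a_m}\le C. \tag{19}$$

We have $u'=-u/S$ and $|(S\sin\pi u)'|\le2+\pi u$. Hence $|(\log V)'|\le C$, and $a_m/a_i\le(t_m/t_i)^C$. This proves (17).

For $1\le v\le v_*$, monotonicity of $S$ gives $S(v)\log u\le v_*-v$. Also $|\sin\pi u|\le C\log u$ for $u\ge1$. Thus $a_m\le Ct_m(\lambda t_m)^{-8/5}$ for early $m$. Since $V\le6$ at $v=\max(v_*,1)$, we also have $a_m\le6t_m(\lambda t_m)^C$ for late $m$. These two bounds, with $\lambda t_m\le\lambda m+e$, prove (18).

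For (19) we may assume $v_*\ge1$, since otherwise there are no early indices. As $\log V$ is Lipschitz, the sum is at most $1+C\int_1^{v_*}dv/V$, and
$$\int_1^{v_*}\frac{dv}V=\int_1^{u(1)}\frac{S\,du}{u\,(1+u^2+S^2\sin^2\pi u)}.$$
We have $|d\log S/d\log u|=S'\le2$. So on each interval $u\in[i,i+1]$, $S$ is within a factor four of a constant $S_i$. That interval contributes at most
$$\frac Ci\int_0^1\frac{S_i\,dx}{i^2+S_i^2\sin^2\pi x}\le\frac C{i^2}.$$
Summing over $i\ge1$ proves (19).

**One frequency.** Put $E=|\hat r_0|^2+\sum_{i<M}a_i|\hat w_i|^2$. Split
$$\hat r_m=(1-\lambda)^m\hat r_0-\sum_{i<m}(1-\lambda)^{m-1-i}\hat w_i$$
as $x_m+z_m$, where $z_m$ collects the terms with late $i$.

By Cauchy–Schwarz and (19), $|x_m|^2\le Ce^{-2\lambda m}E$ for $m\le M$. So (18) gives
$$|x_M|^2+\sum_{m<M}a_m|\lambda x_m|^2\le CE.$$

By (17), the sequence $\sqrt{a_m}\,|\lambda z_m|$ is bounded by the convolution of $\sqrt{a_i}\,|\hat w_i|$ with $\lambda(1-\lambda)^{l-1}(1+\lambda l)^C$, $l\ge1$. The latter sequence has bounded sum, so Young's inequality gives $\sum_{m<M}a_m|\lambda z_m|^2\le CE$. Finally,
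$$|z_M|^2\le\lambda^{-1}\sum_{i<M,\ i\text{ late}}|\hat w_i|^2\le E,$$
because $a_i\ge1/\lambda$ for late $i$.

**Summing over frequencies.** Put $Y=\sum_\xi\sum_{m<M}a_m|\hat g_m|^2$. The preceding bounds and (16) give
$$\|r_M\|^2+Y\le C_1\big(\|r_0\|^2+\epsilon^2Y\big)$$
for an absolute constant $C_1>1$. For $\epsilon\le\epsilon_0:=C_1^{-1/2}$, we conclude that $\|r_M\|^2\le C_1\|r_0\|^2$. □
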